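# Two Hosts Are Enough: A Welfare Analysis of LLM Platform Competition under Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

The same Large Language Model (LLM) is often served by several platforms, each of which slows down as it attracts users. Congestion weakens undercutting, keeps prices above cost, and can force platforms to randomize. How much welfare does competition then deliver? How many hosts does a model need?

We answer these questions for arbitrary user distributions, algorithm menus, and convex congestion functions. Suppose that hosts of the same service have the same unit cost, and that none holds more than a share $\alpha$ of that service's capacity. Then, in every mixed Nash equilibrium, first-best welfare is at most $13+\ln\frac1{1-\alpha}$ times equilibrium welfare. The leading term is exact. In particular, two equal hosts per service secure a constant fraction of the first best, with no concavity or hazard-rate condition on demand. When models are proprietary, equilibrium welfare is still a constant fraction of the maximal cartel profit.

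The first-best guarantee fails if one host alone adds fine-tuning to its menu. It also fails for coarse correlated equilibria.

## 1 Introduction

A user of an open-weight LLM picks a platform, picks an algorithm such as In-Context Learning (ICL) or Supervised Fine-Tuning (SFT), and decides how much compute to buy. Without congestion, two identical hosts would drive the price down to cost. With congestion, Bertrand's argument breaks down: a platform that undercuts becomes slower, while its rival becomes faster.

Zhang, Yang, and Bergemann (2026) model these choices on a single congested platform. They leave open both competition among platforms and menus beyond ICL and SFT. A single platform offers no welfare guarantee, since for some demand curves its optimal price forgoes almost all surplus. We therefore ask:

- **Q1.** What does price competition guarantee when every model may be proprietary?
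- **Q2.** How does the loss relative to the first best depend on the division of capacity among a model's hosts?
- **Q3.** Does the answer survive when hosts differentiate their menus, or when their prices are correlated?

There are three difficulties. Pure equilibria need not exist, so first-order conditions are not enough. Users switch among models and algorithms, so demand has no convenient shape. Finally, waiting destroys surplus. A congested rival can deter a deviation by becoming fast once it loses users, even though it creates little welfare in equilibrium.

**Main Results.** First, every equilibrium of every market has welfare at least $1/8.3$ of the maximal cartel profit (Theorem 2). This settles Q1 up to the constant.

Second, we determine the price of anarchy, the worst ratio of first-best to equilibrium welfare, as a function of the largest capacity share $\alpha$. With $L=\ln\frac1{1-\alpha}$,

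$$L-\ln L-3\;\le\;\mathrm{PoA}(\alpha)\;\le\;L+13,$$

where the lower bound applies for $L\ge3$ (Theorems 3 and 5). For congestion of degree $d$, the leading term is exactly $\frac d{d+1}L$. Neither bound depends on the number of platforms, models, or algorithms. This is our answer to Q2.

Third, the answer to Q3 is negative in both cases. Each can make the loss unbounded, even with two hosts of equal capacity (Propositions 6 and 7).

**Related Literature.** The closest work is by Acemoglu and Ozdaglar (2007). For one homogeneous service and a common reservation value, they prove tight efficiency bounds of $5/6$ and $2\sqrt2-2$ for pure equilibria, and show that pure equilibria can fail to exist. Hayrapetyan, Tardos, and Wexler (2007) and Ozdaglar (2008) bound pure equilibria under concave elastic demand. Perakis and Sun (2014) treat quantity competition among differentiated congested services. Johari, Weintraub, and Van Roy (2010) and Harks and Schedel (2019) add capacity investment. The known constants are better than ours where they apply. We know of no earlier first-best guarantee for congested price competition that covers all mixed equilibria and unrestricted demand curves.

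Some structural condition is necessary. Even without congestion, the price of anarchy can grow linearly in the number of buyer types (Caragiannis et al., 2015). In the LLM literature, Bergemann, Bonatti, and Smolin (2025) study monopoly pricing, and Qiu et al. (2026) study how two congested providers allocate compute at fixed prices.

Our proofs borrow the congestion potential of Beckmann, McGuire, and Winsten (1956), the lattice arguments of Topkis (1978), and the randomized deviation of Syrgkanis and Tardos (2013). Splitting a random vector into independent copies follows Bollobás and Thomason (1987). Examining the highest equilibrium price is standard in capacity-constrained pricing (Kreps and Scheinkman, 1983). The new steps are a bound on the potential by equilibrium welfare, and the use of all highest prices together as one cartel price vector.

**Roadmap.** Section 2 presents the model. Sections 3, 4, and 5 address Q1, Q2, and Q3. All proofs are in the appendices.

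## 2 A Model of Competing LLM Platforms

### 2.1 Services and Users

There are $n$ platforms. Platform $i$ offers a *service* $g(i)$, which is a pretrained model together with a menu of algorithms. User types $t$ are distributed according to a finite measure $T$. A type-$t$ user who spends $r\in[0,\bar r]$ units of compute on service $g$ obtains benefit $v_g(t,r)$.

**Assumption 1 (Bounded Benefit per Unit).** Each $v_g$ is measurable in $t$ and continuous in $r$, and $0\le v_g(t,r)\le Pr$ for some constant $P$.

None of our bounds depends on $P$ or $\bar r$. The benefit need not be concave in $r$.

To recover the model of Zhang, Yang, and Bergemann, let algorithm $a$ use $R_a$ units per sample and attain error $E_{g,a}(t,N)$ from $N$ samples. Let $E_0(t)$ be the smallest zero-sample error, and set

$$v_g(t,r)=\Big(E_0(t)-\min_aE_{g,a}(t,r/R_a)\Big)^+ .$$

Take their error formulas with linear information growth, on a compact set of positive parameters with incomplete pretraining coverage. The ICL error is then Lipschitz in $N$, and the SFT error is at least $K/N$ for a constant $K>0$. Since $E_0-K/N\le E_0^2N/(4K)$, Assumption 1 holds. Benefits are bounded and compute is costly, so a large $\bar r$ never binds. Reasoning modes simply add terms to the minimum.

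### 2.2 The Pricing Game

Platform $i$ has unit cost $c_i\in(0,P)$ and sets a price $p_i\in[c_i,P]$. Let $B=\prod_i[c_i,P]$. At load $x_i$, its users bear a waiting cost $h_i(x_i)$ per unit, so their *full price* is $H_i=p_i+h_i(x_i)$.

**Assumption 2 (Convex Congestion).** Each $h_i$ is a convex increasing bijection from an interval $[0,\bar x_i)$, with $\bar x_i\le\infty$, onto $[0,\infty)$.

This covers quadratic congestion and M/M/1 waiting times. Let $s_i=h_i^{-1}$, extended by zero to negative arguments. Thus $s_i(z)$ is the load that platform $i$ can carry at waiting cost $z$, and $s_i$ is concave on $[0,\infty)$.

**Definition (Equilibrium).** Given $p$, a load vector $x$ is a *user equilibrium* if it is generated by possibly randomized choices $(i,r)$ that maximize $v_{g(i)}(t,r)-rH_i$ for almost every $t$. A *pricing equilibrium* is a mixed Nash equilibrium of the game with payoffs $(p_i-c_i)x_i(p)$.

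**Proposition 1 (Existence).** *For each $p\in B$, the user-equilibrium loads $x(p)$ and full prices $H(p)$ exist, are unique, and are continuous in $p$. A pricing equilibrium exists.*

User surplus at full prices $H$ is

$$S(H)=\int\max_{i,r}\{v_{g(i)}(t,r)-rH_i\}\,T(dt).$$

Fix a pricing equilibrium. Let $\pi_i$ be platform $i$'s expected profit, and let $X_i(q)=\mathbb E\,x_i(q,p_{-i})$. Optimality and continuity give

$$(q-c_i)X_i(q)\le\pi_i\quad\text{for all }q\in[c_i,P],\text{ with equality on the support of }p_i.\tag{1}$$

Welfare is total benefit minus compute and waiting costs. Its equilibrium value is

$$W=U+\Pi,\qquad U=\mathbb E\,S(H(p)),\qquad \Pi=\sum_i\pi_i .$$

## 3 Competition among Arbitrary Services

We first compare welfare with the maximal cartel profit $M=\max_{p\in B}\sum_i(p_i-c_i)x_i(p)$. The comparison uses the potential

$$\Phi(p)=S(H(p))+\sum_iG_i\big(H_i(p)-p_i\big),\qquad G_i(z)=\int_0^zs_i .$$

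Its gradient is $-x(p)$, so it plays the role that user surplus plays in an uncongested market. However, the terms $G_i$ are lost in queues and are not part of welfare.

**Theorem 2 (Welfare versus Cartel Profit).** *In every pricing equilibrium,*

$$\mathbb E\,\Phi(p)\le5U+(1+\ln25)\Pi\qquad\text{and}\qquad M\le8.3\,W .$$

The proof separates ordinary queues from unusually long ones. A platform can convert an ordinary queue into profit by raising its price. An unusually long queue is instead charged to the surplus that users enjoy in other realizations. The second charge relies on platforms randomizing independently.

> **Finding 1.** Competition with congestion always creates at least a constant fraction of what a cartel could extract.

## 4 Competition among Hosts of the Same Service

### 4.1 The Welfare Guarantee

For a set $C$ of platforms, let $C_g$ be those that offer service $g$. Define the *concentration* of $C$ by

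$$\alpha(C)=\max_{g:\,C_g\ne\emptyset}\ \sup_{z>0}\ \frac{\max_{i\in C_g}s_i(z)}{\sum_{j\in C_g}s_j(z)} .$$

Suppose hosts of a service share a technology and differ in capacity, so that $h_i(x)=\hat h_{g(i)}(x/k_i)$. Then $\alpha(C)$ is the largest share of any service's capacity held by one host.

Let $\bar c_g=\max_{i\in C_g}c_i$. Let $\mathrm{OPT}(C)$ be the maximal welfare of a planner who dictates all user choices, uses only platforms in $C$, and pays $\bar c_g$ per unit on service $g$. If $C$ contains all platforms and hosts of each service have equal unit costs, this is the first-best welfare $\mathrm{OPT}$. We write $\mathrm{PoA}(\alpha)$ for the supremum of $\mathrm{OPT}/W$ over the equilibria of such markets with concentration at most $\alpha$.

**Theorem 3 (Welfare versus the First Best).** *Let $\alpha(C)\le\alpha<1$. In every pricing equilibrium,*

$$\mathrm{OPT}(C)\le\Big(13+\ln\frac1{1-\alpha}\Big)W .$$

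*If $h_i(x)=(x/k_i)^d$ for all $i\in C$ and some $d\ge1$, the logarithm can be multiplied by $d/(d+1)$.*

Platforms outside $C$ are unrestricted, so proprietary models cannot undo the guarantee that shared models provide. With two or more identical hosts per service, the ratio is below $14$.

The main step is a version of Bertrand's undercutting argument that survives congestion and randomization. Let $\bar p_i$ be the largest price in the support of $p_i$, and let

$$\bar\pi_i=(\bar p_i-c_i)\,x_i(\bar p_1,\dots,\bar p_n)$$

be platform $i$'s profit when all platforms charge their highest prices.

**Proposition 4 (Undercutting under Congestion).** *Let $i\neq j$ offer the same service and have $\pi_i,\pi_j>0$. Let $\bar c\ge\max\{c_i,c_j\}$ and $w>0$. If $\min\{H_i,H_j\}\ge\bar c+w$ with probability at least $1/2$, then*

$$w\min\{s_i(w),s_j(w)\}\le100\max\{\bar\pi_i,\bar\pi_j\}.$$

In words, two hosts can sustain a high full price only if one of them earns a large profit at $\bar p$. The vector $\bar p$ is the same for all pairs, and a cartel could post it. Hence $\sum_i\bar\pi_i\le M$, and Theorem 2 bounds this sum by welfare, however unlikely prices near $\bar p$ are.

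### 4.2 Tightness

**Theorem 5 (Matching Lower Bound).** *Let $L=\ln\frac1{1-\alpha}\ge3$ and $1\le d\le L-1$. There is a market with one service, two equal-cost hosts, congestion of degree $d$, and concentration $\alpha$ that has a pure equilibrium with*

$$\frac{\mathrm{OPT}}W\ge\frac d{d+1}(L-\ln L)-2 .$$

*Taking $d=L-1$ gives $\mathrm{PoA}(\alpha)\ge L-\ln L-3$.*

For quadratic congestion, the price of anarchy is therefore $(\frac23+o(1))\ln\frac1{1-\alpha}$ as $\alpha\to1$.

> **Finding 2.** A small rival already limits the loss from monopoly. The worst-case ratio grows only logarithmically as the rivals' capacity share vanishes.

## 5 Menu Effects and Correlated Prices

Zhang, Yang, and Bergemann show, under a condition on relative compute use, that adding SFT cannot reduce a monopolist's maximal profit. Under competition, the same decision can be very costly to society.

**Proposition 6 (Unilateral Menu Expansion).** *For each $N\ge1$, there is a market with two hosts of equal cost and capacity such that:*

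1. *If both offer only ICL, or both offer ICL and SFT, every equilibrium has $W\ge(\ln N)/28$.*
2. *If only one adds SFT, there is a pure equilibrium with $W\le3$.*

The host with SFT turns to its captive users, which leaves its rival a monopolist in ICL.

A *coarse correlated equilibrium* is a joint price distribution under which no platform gains by committing to a fixed price. Limits of no-regret learning have this property. Nadav and Piliouras (2010) showed that such equilibria can sustain high Bertrand prices, and we adapt their observation.

**Proposition 7 (Correlated Prices).** *With two identical hosts of one service, $\mathrm{OPT}/W$ is unbounded over coarse correlated equilibria.*

Consequently, no argument that applies to all coarse correlated equilibria, such as a standard smoothness argument, can prove Theorem 3.

> **Finding 3.** The first-best guarantee requires rivals that match a host's menu as well as its model, and it does not follow from the no-regret condition alone.

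## 6 Discussion and Conclusion

Two comparable hosts per service bring price competition within a constant factor of the first best, despite congestion and for any shape of demand. As capacity concentrates, the worst-case loss follows a logarithmic law with an exact leading coefficient.

We have not determined the best constants in place of $8.3$ and $13$, or whether the $\ln L$ term in Theorem 5 is necessary. Our lower bounds use linear benefits, so particular error formulas may admit better guarantees. The model also assumes per-unit prices, one service per platform, and a waiting cost common to all users. Relaxing these assumptions is left open.

## A Derivations for the Model in Section 2

We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and $\mathbf P=(P,\dots,P)$.

### A.1 User Surplus

The function $S$ is finite, convex, nonnegative, and nonincreasing on $\mathbb R^n$. Assumption 1 gives $S(H)=S(H\wedge\mathbf P)$ and $S(\mathbf P)=0$.

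A user's utility at $H\wedge H'$ is the larger of her utilities at $H$ and $H'$. At $H\vee H'$ it is at most the smaller. Hence $S$ is submodular:

$$S(H\wedge H')+S(H\vee H')\le S(H)+S(H').\tag{2}$$

For $a\le P$ and $z\le\mathbf P$, define

$$\mu_i(a;z)=S(z_1,\dots,z_{i-1},a,P,\dots,P)-S(z_1,\dots,z_{i-1},P,P,\dots,P)\ge0 .$$

By (2), $\mu_i(a;z)$ is nondecreasing in $z$. Telescoping therefore gives, for $z\le y\le\mathbf P$,

$$S(z)=\sum_i\mu_i(z_i;z),\qquad S(y)\ge\sum_i\mu_i(z_i;z)\,\mathbf 1\{y_i=z_i\}.\tag{3}$$

By Danskin's theorem, the subdifferential of a user's utility in $H$ is the convex hull of the vectors $-re_i$ over her optimal choices $(i,r)$. The subdifferential of a finite integral of convex functions is the set of integrals of measurable subgradients (Rockafellar and Wets, 1982). Thus the loads generated by optimal randomized choices at $H$ are exactly the elements of $-\partial S(H)$.

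### A.2 The Potential

Let $F(H,p)=S(H)+\sum_iG_i(H_i-p_i)$. For a cap $u\in B$, let $\Phi_u(p)=\min_{c\le H\le u}F(H,p)$.

**Lemma 8.** *For $p,u\in B$, there is a unique minimizer $H^u(p)$ in $[p\wedge u,u]$. It is continuous and nondecreasing in $(p,u)$. The function $\Phi_u$ is convex, and $\partial\Phi_u/\partial p_i=-s_i(H_i^u(p)-p_i)$.*

*Proof.* Replacing $H$ by $H\vee(p\wedge u)$ does not increase $F$ and leaves each $s_i(H_i-p_i)$ unchanged. On $[p\wedge u,u]$, coordinates with $p_i\ge u_i$ are fixed, and $F$ is strictly convex in the others. This gives uniqueness, and the maximum theorem gives continuity.

By (2) and convexity of $G_i$, the function $F$ is submodular in $(H,p)$. Let $(p,u)\le(p',u')$ have minimizers $H,H'$. Then $H\wedge H'\in[p\wedge u,u]$, $H\vee H'\in[p'\wedge u',u']$, and

$$F(H\wedge H',p)+F(H\vee H',p')\le F(H,p)+F(H',p').$$

Uniqueness forces $H\wedge H'=H$. Finally, $\Phi_u$ is convex because $F$ is jointly convex, and Danskin's theorem gives its derivative. ∎

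**Proof of Proposition 1.** Loads $x$ form a user equilibrium exactly when $H=p+h(x)$ satisfies $0\in\partial S(H)+s(H-p)$. Equivalently, $H\ge p$ minimizes $F(\cdot,p)$ over $\mathbb R^n$. Replacing $H$ by $(H\vee p)\wedge\mathbf P$ does not increase $F$, so $H^{\mathbf P}(p)$ is such a minimizer. It is the only one, by strict convexity on $\{H\ge p\}$. The pricing game thus has continuous payoffs on compact intervals, and every such game has a mixed equilibrium (Glicksberg, 1952). ∎

It follows that $H=H^{\mathbf P}$ and $\Phi=\Phi_{\mathbf P}$. We use three consequences of Lemma 8 without further comment:

- Each $H_i(p)$ is nondecreasing in all prices.
- The load $x_i=s_i(H_i-p_i)$ is nondecreasing in $p_{-i}$.
- The load $x_i$ is nonincreasing in $p_i$, since $\Phi$ is convex.

### A.3 Two Hosts of One Service

Let $i\ne j$ offer the same service. Call $\min\{H_i,H_j\}$ the *pair price* and $x_i+x_j$ the *pair load*.

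**Lemma 9.** *(a) If $H_i<H_j$, then $x_j=0$. (b) If a change in $(p_i,p_j)$ alone strictly lowers the pair price, it does not lower the pair load.*

*Proof.* Part (a) follows from user optimality. For (b), in both user equilibria replace $H_i$ and $H_j$ by the pair price. By (a), the same user choices remain optimal. Denote the pair prices by $\eta,\eta'$ and the pair loads by $y,y'$. Monotonicity of $\partial S$ gives

$$(y-y')(\eta-\eta')+\sum_{k\ne i,j}(x_k-x_k')\big(h_k(x_k)-h_k(x_k')\big)\le0 .$$

The sum is nonnegative, which proves (b). ∎

## B Proof of Theorem 2

Let $\varepsilon=4/25$. Define the conditional quantile

$$Z_i=\inf\{z:\mathbb P(H_i>z\mid p_i)\le\varepsilon\}\in[p_i,P].$$

Then $\mathbb P(H_i>Z_i\mid p_i)\le\varepsilon\le\mathbb P(H_i\ge Z_i\mid p_i)$. Each $Z_i$ is a monotone function of $p_i$, so the $Z_i$ are independent. We bound the two parts of $F(H\wedge Z,p)$, which is at least $\Phi(p)$.

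**Step 1: Charging ordinary queues to profit.** Condition on $p_i$ and put $\ell=Z_i-p_i$. The bound below is trivial if $\ell=0$. Otherwise, for $0<\delta\le\ell$, let

$$\varphi(\delta)=\mathbb E\big[s_i(H_i\wedge Z_i-p_i-\delta)\mid p_i\big].$$

Raising $p_i$ by $\delta$ does not lower $H_i$. Hence $\varphi(\delta)\le X_i(p_i+\delta)\le\pi_i/\delta$ by (1).

Concavity gives $\varphi(\ell/2)\ge\varepsilon s_i(\ell/2)\ge\varepsilon s_i(\ell)/2$. Therefore $\varphi(\delta)\le s_i(\ell)\le25\pi_i/\ell$ for every $\delta$. Combining the two bounds,

$$\mathbb E\big[G_i(H_i\wedge Z_i-p_i)\mid p_i\big]=\int_0^\ell\varphi\le\int_0^\ell\min\Big\{\frac{\pi_i}\delta,\frac{25\pi_i}\ell\Big\}d\delta=(1+\ln25)\pi_i .$$

**Step 2: Charging long queues to user surplus.** Let $Y=H\vee Z$. Then $\mathbb P(Y_i\ne Z_i\mid Z_i)\le\varepsilon$, and Lemma 10 in Appendix E gives $\mathbb ES(Z)\le5\,\mathbb ES(Y)$. By (2) and $S(Y)\le S(H)$,

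$$\mathbb ES(H\wedge Z)\le U+\mathbb ES(Z)-\mathbb ES(Y)\le5U .$$

Together with Step 1, this proves the first claim.

**Step 3: Comparison with the cartel.** Let $q^+$ attain $M$, and let $q_i^-=c_i+(q_i^+-c_i)/e$. Integrating (1) gives $\int_{q_i^-}^{q_i^+}X_i\le\pi_i$.

Fix $p$ and move from $p\wedge q^+$ to $p\wedge q^-$ one coordinate at a time. The $i$-th move raises $\Phi$ by the integral of $x_i$ over a possibly empty subinterval of $[q_i^-,q_i^+]$, with the other prices at most $p_{-i}$. Thus

$$\sum_i\int_{q_i^-}^{q_i^+}x_i(q,p_{-i})\,dq\ge\Phi(p\wedge q^-)-\Phi(p\wedge q^+).$$

Monotonicity and convexity of $\Phi$ give

$$\Phi(p\wedge q^-)\ge\Phi(q^-)\ge\Phi(q^+)+(1-1/e)M .$$

Since $F$ is submodular and nonnegative,

$$\Phi(p\wedge q^+)\le F\big(H(p)\wedge H(q^+),\,p\wedge q^+\big)\le\Phi(p)+\Phi(q^+).$$

Taking expectations yields $(1-1/e)M\le\Pi+\mathbb E\Phi(p)\le(2+\ln25)W$. As $(2+\ln25)/(1-1/e)<8.3$, the second claim follows. ∎

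## C Proof of Theorems in Section 4

### C.1 Proof of Theorem 3

Let $\theta=1-\alpha$. Let $\kappa=1$ in general, and $\kappa=d/(d+1)$ for congestion of degree $d$. Put $\Lambda=1660\,\theta^{-\kappa}$.

For each service with $C_g\neq\emptyset$, let $\eta_g$ be a median of $\min_{i\in C_g}H_i$, and let $w_g=(\eta_g-\bar c_g)^+$. Define caps $u_i=\bar c_g+w_g$ for $i\in C_g$, and $u_i=P$ for $i\notin C$.

**Step 1: User surplus at the caps.** Obtain $\tilde H$ from $H$ by replacing each coordinate in $C_g$ with the minimum over $C_g$. Then $S(\tilde H)=S(H)$, and $\mathbb P(\tilde H_i\le u_i)\ge1/2$ for every $i$. Applying (3) with $z=u$ and $y=\tilde H\vee u$ gives

$$S(u)\le2\,\mathbb ES(\tilde H\vee u)\le2U.\tag{4}$$

**Step 2: If $w_g>0$, either all or none of the platforms in $C_g$ earn positive profit.** Suppose $\pi_k>0$ for some $k\in C_g$. We first show that, with positive probability, $x_k>0$ and $H_k\ge\eta_g$. The event $\{H_k\ge\eta_g\}$ has positive probability. If $x_k=0$ almost surely on it, then $\mathbb P(p_k\ge\eta_g)>0$ and $k$ earns nothing at those prices, contradicting (1).

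In such a realization, let $j\in C_g\setminus\{k\}$ deviate to $q=\bar c_g+w_g/2$. If $j$ sold nothing, the pair price would fall from at least $\eta_g$ to at most $q$. By Lemma 9(b), the load of $k$ would not fall. Then $k$ would still sell at a full price of at least $\eta_g>q=H_j$, contradicting Lemma 9(a). Hence $X_j(q)>0$ and $\pi_j>0$.

Call $g$ *active* if $w_g>0$ and all profits in $C_g$ are positive.

**Step 3: The value of capacity at the caps.** For active $g$, order $C_g$ by decreasing $s_i(w_g)$. Pair the first platform with the second, the third with the fourth, and so on. The even-ranked values sum to at least half of the total excluding the first. They therefore sum to at least $\theta/2$ of the total. Applying Proposition 4 to each pair, and then Theorem 2, gives

$$\sum_{g\text{ active}}\sum_{i\in C_g}w_gs_i(w_g)\le\frac{200}\theta\sum_i\bar\pi_i\le\frac{200M}\theta\le\frac{1660\,W}\theta .\tag{5}$$

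**Step 4: Bounding the planner by the potential.** Let $\beta_g=w_g/\Lambda$ for active $g$, and $\beta_g=0$ otherwise. Set $b_i=\bar c_g+\beta_g$ for $i\in C_g$, and $b_i=P$ for $i\notin C$.

For any $H$, an allocation with loads $x$ has total benefit at most $S(H)+\sum_iH_ix_i$. Young's inequality and convexity of $h_i$ give

$$x_i(H_i-b_i)\le G_i(H_i-b_i)+\int_0^{x_i}h_i\le G_i(H_i-b_i)+\tfrac12x_ih_i(x_i).$$

Hence, for $i\in C_g$,

$$x_i\big(H_i-\bar c_g-h_i(x_i)\big)\le G_i(H_i-b_i)+x_i\big(\beta_g-\tfrac12h_i(x_i)\big)\le G_i(H_i-b_i)+\beta_gs_i(2\beta_g).$$

For active $g$, the last term is at most $\theta w_gs_i(w_g)/1660$. In general this follows from $2\beta_g\le w_g$. For degree $d$, it follows from $s_i(2\beta_g)=(2/\Lambda)^{1/d}s_i(w_g)$ and $\kappa(1+1/d)=1$. Summing, using (5), and minimizing over $c\le H\le u$, we obtain

$$\mathrm{OPT}(C)\le\Phi_u(b)+W.\tag{6}$$

**Step 5: Bounding the potential by welfare.** Fix $p$ and move from $p$ to $p\wedge b$ one coordinate at a time. By Lemma 8, when the $i$-th price is $q$, the function $\Phi_u$ rises at rate $s_i(H_i^u-q)$. This rate is at most $x_i(q,p_{-i})$, and it vanishes for $q\ge u_i$. Therefore

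$$\Phi_u(b)\le\Phi_u(p\wedge b)\le\Phi_u(p)+\sum_{i\in C}\int_{b_i}^{u_i}x_i(q,p_{-i})\,dq .$$

Moreover, (2) gives $\Phi_u(p)\le F(H(p)\wedge u,p)\le\Phi(p)+S(u)$.

For active $g$ and $i\in C_g$, (1) gives $X_i(q)\le\pi_i/(q-\bar c_g)$, so $\int_{b_i}^{u_i}X_i\le\pi_i\ln\Lambda$. For other $g$, Step 2 gives $w_g=0$ or $\pi_i=0$, and the integral vanishes. Taking expectations and using (4), (6), and Theorem 2,

$$\mathrm{OPT}(C)\le7U+(1+\ln25+\ln\Lambda)\Pi+W\le\big(13+\kappa\ln\tfrac1\theta\big)W,$$

because $2+\ln25+\ln1660<13$. ∎

### C.2 Proof of Theorem 5

All our examples have unit cost $1$ and $\bar r=1$. A user with *net value* $\nu$ has benefit $(1+\nu)r$. We measure prices and full prices net of cost, and write $D(z)$ for the mass of users with $\nu\ge z$.

**Step 1: The market.** Let $\theta=1-\alpha$, $h_1(x)=(x/\alpha)^d$, and $h_2(x)=(x/\theta)^d$. Put $y_1=\theta L$ and $y_2=\theta(d+1)^{-1/d}$. Net values lie in $(0,1]$, with

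$$D(z)=\min\big\{1,\max\{y_1+y_2,\;y_1/z\}\big\}.$$

Since $L\ge3$, we have $y_1<0.15$ and $\alpha>0.95$. Hence $h_1(y_1)\le2^{-d}\le1/(d+1)=h_2(y_2)$. At prices $p_i=1-h_i(y_i)$, the loads are $(y_1,y_2)$ and both full prices equal $1$.

**Step 2: No deviation is profitable.** Nobody buys above full price $1$. Platform 2 therefore earns at most $\max_xx(1-h_2(x))$, which is attained at $y_2$.

Suppose platform 1 sells $x>0$ at full price $z\le1$. By Lemma 9(a) and concavity, platform 2 then carries at least

$$s_2(z-p_2)\ge y_2-(d+1)y_2(1-z)\ge y_2-y_1(1-z).$$

Thus $x\le\max\{y_1(2-z),\,y_1/z\}=y_1/z$. Platform 1 earns at most $\min\{x,y_1\}-xh_1(x)$. This is maximized at $x=y_1$, because $(d+1)h_1(y_1)\le1$.

**Step 3: Welfare.** We have $W\le y_1+y_2\le y_1(1+1/L)$. The planner can assign the mass $Q=\alpha y_1^{1/(d+1)}\in[y_1,1]$ of highest-value users to platform 1, at waiting cost $Qh_1(Q)=\alpha y_1$. Hence

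$$\mathrm{OPT}\ge\int_0^Q\min\{1,y_1/x\}\,dx-y_1=y_1\Big(\frac d{d+1}(L-\ln L)+\ln\alpha\Big).$$

The bracket lies in $[0,L]$, so dividing it by $1+1/L$ reduces it by less than $1$. Since $\ln\alpha>-1$, the bound follows. ∎

## D Proofs of Propositions

### D.1 Proof of Proposition 4

Shift prices and rescale units so that $\bar c=0$, $w=1$, and $\min\{s_i(1),s_j(1)\}=1$. Let $k$ denote either platform and $k'$ the other. Then $c_k\le0$, and convexity gives $h_k(x)\le x$ and $s_k(x)\ge x$ on $[0,1]$.

Suppose for contradiction that $\bar\pi_i,\bar\pi_j<0.01$. Put $\xi_k=X_k(\bar p_k)$. By (1) and monotonicity,

$$0<\pi_k=(\bar p_k-c_k)\xi_k\le\bar\pi_k<0.01 .$$

**Step 1: Both prices are often high.** If $p_k\le0.9$ and $H_k\ge1$, then raising $p_k$ to $0.9$ leaves $k$ a load of at least $s_k(0.1)\ge0.1$. By (1), this event has probability at most $0.01/0.09=1/9$. Hence

$$\mathbb P(p_k>0.9)\ge\tfrac12-\tfrac19=\tfrac7{18}.$$

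In particular, $m=\min\{\bar p_i,\bar p_j\}>0.9$.

**Step 2: The highest prices are close.** We have $x_k(\bar p)\le0.01/0.9=1/90$. Thus $H_k(p)\le H_k(\bar p)\le\bar p_k+1/90$ for all $p\le\bar p$. Since $\xi_{k'}>0$, platform $k'$ sells at price $\bar p_{k'}$ for some such $p$. There, Lemma 9(a) gives $\bar p_{k'}\le H_{k'}\le H_k$. Consequently, $\bar p_i,\bar p_j\le m+1/90$.

**Step 3: The effect of undercutting.** Fix the prices $\omega$ of all other platforms. Suppose some choice of $(p_i,p_j)$ yields a pair price of at least $m-0.1$ and pair load $y$. We claim that for any prices $q$ and $q'$ of $k$ and $k'$,

$$q+0.1\le\min\{q',\,m-0.1\}\quad\Longrightarrow\quad x_k(q,q',\omega)\ge\min\{y,0.1\}.\tag{7}$$

Indeed, if $x_k<0.1$, then $H_k<q+0.1$. Platform $k'$ then sells nothing, and the pair price is below $m-0.1$. Lemma 9(b) gives $x_k\ge y$.

**Step 4: Most sales at the highest price occur when demand is low.** Call $\omega$ *busy* if some choice of $(p_i,p_j)$ yields a pair price of at least $m-0.1$ and a pair load of at least $0.1$. Otherwise call it *quiet*. The busy set is closed, by continuity and compactness.

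If $\omega$ is busy and $p_{k'}>0.9$, then (7) shows that $k$ sells at least $0.1$ at price $0.7$. Independence, Step 1, and (1) give

$$\pi_k\ge0.07\cdot\tfrac7{18}\,\mathbb P(\text{busy})=\tfrac{49}{1800}\,\mathbb P(\text{busy}).$$

Therefore

$$\mathbb E\big[x_k(\bar p_k,p_{-k})\mathbf 1_{\text{busy}}\big]\le x_k(\bar p)\,\mathbb P(\text{busy})\le\frac{0.01}{\bar p_k-c_k}\cdot\frac{1800\,\pi_k}{49}=\frac{18}{49}\xi_k .$$

Let $A_k=\{p_k>m-0.1\}$ and $a_k=\mathbb P(A_k)>0$. Let $\mathcal E=A_i\cap A_j\cap\{\text{quiet}\}$.

Suppose $\omega$ is quiet and $k$ sells at price $\bar p_k$. Then $H_{k'}\ge H_k>m$, so the pair load is below $0.1$. It follows that $p_{k'}=H_{k'}-h_{k'}(x_{k'})>m-0.1$, so $A_{k'}$ occurs. Using $x_k(p)\ge x_k(\bar p_k,p_{-k})$ and independence, we obtain for both values of $k$

$$\mathbb E\big[(x_i(p)+x_j(p))\mathbf 1_{\mathcal E}\big]\ge a_k\,\mathbb E\big[x_k(\bar p_k,p_{-k})\mathbf 1_{\text{quiet}}\big]\ge\tfrac{31}{49}a_k\xi_k.\tag{8}$$

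**Step 5: One platform gains by undercutting.** Let $q=m-0.2>0.7$, and define

$$\Delta_k=\big(x_k(q,p_{-k})-x_k(p)\big)\mathbf 1_{A_k}\ge0 .$$

On $\mathcal E$, the pair price exceeds $m-0.1$, so the pair load $y$ is below $0.1$. By (7), either platform would sell at least $y$ by moving alone to $q$. Hence $\Delta_i+\Delta_j\ge2y-y=y$ on $\mathcal E$, and (8) gives

$$\mathbb E[\Delta_i+\Delta_j]\ge\tfrac{31}{49}\max_ka_k\xi_k .$$

On the other hand, (1) gives $X_k(q)\le\xi_k(\bar p_k-c_k)/(q-c_k)$. By independence and Step 2,

$$\mathbb E\Delta_k\le a_k\big(X_k(q)-\xi_k\big)\le a_k\xi_k\frac{\bar p_k-q}{q-c_k}\le a_k\xi_k\frac{0.2+1/90}{0.7}=\tfrac{19}{63}a_k\xi_k .$$

Since $\frac{38}{63}<\frac{31}{49}$ and $a_k\xi_k>0$, the two bounds contradict each other. ∎

### D.2 Proofs of Propositions 6 and 7

We use the conventions of Appendix C.2, with $h_1(x)=h_2(x)=x/(4N)$. Both markets contain a population with $D(z)=\min\{N,1/z\}$ for $0<z\le1$. Serving its top mass $\sqrt N$ on one platform shows that $\mathrm{OPT}\ge1+\frac12\ln N-\frac14\ge\frac12\ln N$.

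**Proof of Proposition 6.** Let this population have net values at most $1$, which are the same with or without SFT. Add a mass $1/2$ of users who have net value $4$ for SFT and no benefit from ICL. Part 1 follows from Theorem 3 with $\alpha=1/2$.

Now let only platform 1 offer SFT. Consider the prices at which it sells $1/2$ at full price $4$, while platform 2 sells $1$ at full price $1$. There are three kinds of deviation.

- Platform 2 earns at most $\min\{x,1\}-x^2/(4N)$ at load $x$, which is maximized at $x=1$.
- At a full price above $1$, platform 1 sells $x\le1/2$ and earns at most $4x-x^2/(4N)$. This is maximized at $x=1/2$.
- At a full price $z\le1$, platform 1 earns at most $z(D(z)+1/2)\le3/2<2-1/(16N)$.

These prices therefore form an equilibrium, and $W\le3$. ∎

**Proof of Proposition 7.** Let the top unit mass of the population have net value $17$, so that $D(z)=1$ on $[1,17]$. Both platforms charge a common random price $\sigma$, equal to $1$, $4$, or $16$ with probabilities $3/4$, $3/16$, and $1/16$. Each sells $1/2$ and earns $\mathbb E\sigma/2=5/4$. Note that $z\,\mathbb P(\sigma\ge z)\le1$ for all $z$.

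A platform that commits to a price $q$ sells at most $D(q)$. For $q\le1$, it earns at most $1$. For $q>1$, it sells only if $q\le\sigma+1/4$, because its rival's waiting cost is at most $1/4$. It then earns at most $q\,\mathbb P(\sigma\ge q-1/4)\le5/4$. The distribution is thus a coarse correlated equilibrium with $W\le17$, while $\mathrm{OPT}\ge\frac12\ln N$. ∎

## E Supporting Lemma

**Lemma 10 (Rare Price Increases).** *Let $Z\le Y$ be random vectors in $B$. Suppose that $Z$ has independent coordinates and that $\mathbb P(Y_i\ne Z_i\mid Z_i)\le\varepsilon$ for each $i$. Then $\mathbb ES(Y)\ge(1-2\sqrt\varepsilon)\,\mathbb ES(Z)$.*

The vector $Y$ may depend on all of $Z$, so the increases can occur exactly when they do the most harm.

*Proof.* Let $Z',Z''$ be independent and identically distributed vectors with independent coordinates and $\mathbb P(Z_i'>a)=\sqrt{\mathbb P(Z_i>a)}$. Then $Z'\wedge Z''$ has the law of $Z$. Since $\mu_i(a;\cdot)$ is nondecreasing,

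$$\mathbb P\big(\mu_i(a;Z)>\lambda\big)\le\mathbb P\big(\mu_i(a;Z')>\lambda\big)^2 .$$

The variable $\mu_i(a;Z)$ depends only on $Z_1,\dots,Z_{i-1}$, so it is independent of $Z_i$. Using $\min\{\varepsilon,\rho^2\}\le\sqrt\varepsilon\rho$ for $\rho\ge0$,

$$\mathbb E\big[\mu_i(a;Z)\mathbf 1\{Y_i\ne Z_i\}\mid Z_i=a\big]\le\int_0^\infty\min\big\{\varepsilon,\mathbb P(\mu_i(a;Z')>\lambda)^2\big\}\,d\lambda\le\sqrt\varepsilon\;\mathbb E\mu_i(a;Z').$$

Now average over $a$, which has the law of $Z_i'\wedge Z_i''$. We have

$$\mu_i(Z_i'\wedge Z_i'';Z')\le\mu_i(Z_i';Z')+\mu_i(Z_i'';Z'),$$

and the two terms on the right have equal means. Summing over $i$ and applying (3) gives

$$\mathbb E[S(Z)-S(Y)]\le\sum_i\mathbb E\big[\mu_i(Z_i;Z)\mathbf 1\{Y_i\ne Z_i\}\big]\le2\sqrt\varepsilon\,\mathbb ES(Z')\le2\sqrt\varepsilon\,\mathbb ES(Z),$$

where the last inequality uses $S(Z')\le S(Z'\wedge Z'')$. ∎
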